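\documentclass[pra,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Sparse random Hamiltonians with Gaussian couplings are chaotic in the bulk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum chaos is diagnosed at the scale of the level spacing, which is exponentially small in the number $n$ of qubits. A physical Hamiltonian, however, has only polynomially many couplings. We prove that polynomially many suffice for a sum of $m$ uniformly random Pauli strings with i.i.d.\ Gaussian coefficients, where $n^C\le m\le 2^{n/2}$ and $C$ is a large absolute constant.

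In the bulk of the spectrum, the semicircle law holds down to the scale $\mathrm{Poly}(n)/2^n$. Between eigenstates at that distance, every Pauli observable obeys the eigenstate thermalization hypothesis with error $\mathrm{Poly}(n)/2^{n/2}$. The local eigenvalue statistics converge to those of the GUE at every fixed nonzero bulk energy, and at zero energy after averaging over an exponentially short window. The proof is a renormalization argument in which the same $m$ Gaussian variables act at every scale. Its main step closes an infinite hierarchy of chord diagrams by a superlinear inequality.
\end{abstract}
\maketitle

\section{Introduction}

How much randomness does a many-body system need in order to be chaotic? The two standard signatures are that neighboring energy levels repel like the eigenvalues of a random matrix~\cite{BGS}, and that neighboring eigenstates look alike, which is the eigenstate thermalization hypothesis (ETH)~\cite{ETH}. For $n$ qubits, both concern the energy scale $1/N$, where $N=2^n$. Both are theorems for Wigner matrices, which have about $N^2$ independent entries. A Hamiltonian that can be written down has $\mathrm{Poly}(n)$ couplings.

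Chen, Dalzell, Berta, Brand\~ao and Tropp~\cite{CDBBT} introduced a clean test case: a sum of $m=\mathrm{Poly}(n)$ random Pauli strings. They compared it with the Gaussian Unitary Ensemble (GUE) and obtained the semicircle law at a resolution that is an inverse power of $m$. They named ETH as a next target. A term-by-term comparison cannot reach it, because each term has norm $m^{-1/2}$, exponentially larger than the level spacing. This leads to the question we address.
\begin{quote}
\textit{Can polynomially many independent couplings, all of the same size, produce random matrix behavior at the scale of the level spacing?}
\end{quote}
We show that they can, when the couplings are Gaussian and the energy lies in the bulk.

Section~\ref{sec:models} recalls what is known for neighboring models. Section~\ref{sec:main} states the results, and Section~\ref{sec:ideas} explains the proof. Section~\ref{sec:rmt} gives the underlying random matrix theorem, and Section~\ref{sec:comments} discusses what remains open.

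\subsection{Related Models}\label{sec:models}
\begin{itemize}
\item \textbf{Pauli strings with random signs.} After~\cite{CDBBT}, Tropp~\cite{Tropp26} sharpened the estimates for the spectral edges. Ding, King and Schuster~\cite{DKS} computed spectral and correlation functions classically up to times $o(n/\log n)$. The level spacing corresponds to times of order $2^n$.
\item \textbf{The Sachdev--Ye--Kitaev (SYK) models and quantum spin glasses.} Level statistics have been studied numerically, including in sparse versions~\cite{OGP}. Global laws are known~\cite{ES}. Benigni and Cipolloni~\cite{BC} proved a local law for SYK at inverse-polynomial scales in $n$, and they list the microscopic theory as open.
\item \textbf{Wigner matrices.} The local law, universality~\cite{EY} and ETH~\cite{CES} are known. The proofs use a number of independent variables that is exponential in $n$.
\item \textbf{Solvable dynamics.} Random matrix behavior of the spectral form factor has been derived for a self-dual kicked chain~\cite{BKP} and for a specially designed static Hamiltonian~\cite{Ippoliti}.
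\end{itemize}
We know of no earlier proof of sine-kernel statistics for a standard ensemble with $\mathrm{Poly}(n)$ i.i.d.\ couplings.

\section{Main Results}\label{sec:main}
We study the Gaussian variant of the Pauli string ensemble of~\cite{CDBBT}:
\begin{equation}\label{eq:model}
H=\frac1{\sqrt m}\sum_{j=1}^m x_j\sigma_j,\qquad
\sigma_j\stackrel{\text{i.i.d.}}{\sim}\{I,\sigma^x,\sigma^y,\sigma^z\}^{\otimes n},\qquad x_j\stackrel{\text{i.i.d.}}{\sim}\mathcal N(0,1).
\end{equation}
Write $\av{M}=N^{-1}\tr M$. Let $\rho(E)=\sqrt{4-E^2}/2\pi$, let $m_{sc}$ be its Stieltjes transform, and let $\Pi_I$ be the spectral projector of $H$ onto an interval $I$.

\begin{thm}[Local law and ETH]\label{thm:eth}
For each $A\ge1$ there is a constant $C_A$ with the following property. Fix $\kappa\in(0,1/4)$, let $n$ be large, and let $n^{C_A}\le m\le2^{n/2}$. Let $\CO$ consist of all Pauli strings and at most $\exp(n^A)$ other deterministic Hermitian matrices of norm at most one. With probability at least $1-\exp(-n^A)$:
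\begin{enumerate}
\item[(i)] $|\av{(H-z)^{-1}}-m_{sc}(z)|\le n^{-A}$ whenever $|\re z|\le2-\kappa$ and $n^{C_A}/N\le\im z\le1$.
\item[(ii)] For each $O\in\CO$ and each interval $I\subset[-2+\kappa,2-\kappa]$ with $|I|\ge1/N$, there is a real number $o_I$ such that
\[
\|\Pi_I(O-o_I)\Pi_I\|\le n^{C_A}\sqrt{|I|}.
\]
\end{enumerate}
\end{thm}

\begin{thm}[GUE statistics]\label{thm:sine}
There is an absolute constant $C$ such that the following holds for $n^C\le m\le2^{n/2}$. Fix $E_0\in(-2,2)$. Either let $E=E_0\neq0$, or let $E$ be uniform within distance $N^{-1/3}$ of $E_0$ and independent of $H$. Then the rescaled eigenvalues $N\rho(E_0)(\lambda_a-E)$ converge in distribution, as $n\to\infty$, to the determinantal process with kernel $\sin\pi(x-x')/\pi(x-x')$. The convergence also holds conditionally on the strings, outside a set of strings of probability $e^{-n}$.
\end{thm}

See Appendices~\ref{app:pauli} and~\ref{app:sine} for the proofs. Several features deserve comment.
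\begin{itemize}
\item \textbf{One polynomial for all scales.} In~\cite{CDBBT}, the number of terms grows with the desired resolution. Here a single $m=\mathrm{Poly}(n)$ serves every bulk resolution down to $\mathrm{Poly}(n)/N$.
\item \textbf{Every eigenstate, at the GUE rate.} For all bulk eigenstates with energies within $\mathrm{Poly}(n)/N$ of each other, (ii) gives $\langle\psi_a|O|\psi_{a'}\rangle=o_I\delta_{aa'}$ up to $\mathrm{Poly}(n)/\sqrt N$. The observable may be one of the terms of $H$.
\item \textbf{Nothing is added.} There is no GUE component and no hierarchy of couplings. Once typical strings are fixed, $H$ ranges over a vector space of dimension $\mathrm{Poly}(n)$.
\end{itemize}

The eigenstates are also far from all states of fixed polynomial complexity.
\begin{cor}[Small circuits miss every bulk eigenstate]\label{cor:circuit}
Fix $A\ge1$ and $\kappa\in(0,1/4)$. There is $C'_A$ such that, for large $n$ and $n^{C_A'}\le m\le2^{n/2}$, the following holds with probability at least $1-\exp(-n^A)$. Every eigenvector $\psi$ with energy in $[-2+2\kappa,2-2\kappa]$, and every state $\phi$ prepared from $|0\rangle^{\otimes n}$ by at most $n^A$ two-qubit gates, satisfy $|\langle\phi|\psi\rangle|^2\le n^{C'_A}N^{-1/2}$.
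\end{cor}

There are four restrictions. The couplings must be Gaussian, the strings are nonlocal, the spectral edges are excluded, and the exponents are very large.

\section{Proof ideas}\label{sec:ideas}
A Gaussian coupling is the endpoint of a Brownian motion. We use the last increment of variance about $\eta$ to smooth the spectrum at scale $\eta$. In each step the resolution improves by a large polynomial factor $\zeta$.

The difficulty is that every increment uses the same strings, on which the current Hamiltonian already depends. So we must show that, inside every energy window, the strings still act like samples of the GUE. We record the discrepancy in traces of resolvents and strings. In these traces, a \emph{chord} joins two copies of a string and averages them against the empirical distribution minus the uniform one. A diagram with many chords should be very small.

It\^o's formula expresses a diagram with $k$ chords in terms of diagrams with $k+1$ chords, so the hierarchy does not close. Three observations close it.

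\textbf{Long diagrams can be cut.} Cutting a trace into a bounded number of arcs costs a power of $N$. This is negligible for diagrams with many more than $n$ chords. By Cauchy--Schwarz, such a diagram is at most the product of the norms of many shorter pieces, each of which is already small. The top of the hierarchy is therefore bounded by a \emph{higher power} of the middle.

\textbf{Typical bounds become almost certain.} The hierarchy controls only expectations. But moving the couplings by a Euclidean distance $\mathrm{Poly}(n)$ barely perturbs the energy window, because no state has large expectation on many strings at once. Gaussian isoperimetry then upgrades a median bound to a bound with an extremely small failure probability.

\textbf{Zooming in contracts.} Restricting to a narrower window damps every trace except those with exactly two resolvents and two observables. This repays the losses from the first two steps. The undamped traces are almost conserved, and we follow them directly.

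When the window contains only $\mathrm{Poly}(n)$ levels, the last increment can be replaced by a GUE matrix, for which an exact formula is available.

\section{New results in nonasymptotic random matrix theory}\label{sec:rmt}
In this section the strings are fixed and arbitrary. Let $\mu$ be their empirical distribution, let $\pi$ be the uniform distribution on all Pauli strings, and set $\nu=\mu-\pi$. A Gaussian sum with covariance $\pi$ is a GUE matrix.

\subsection{Diagrams}
For a Hermitian matrix $H$ and $z=E+\ri\eta$, define
\begin{gather*}
G=(H-z)^{-1},\quad g=\av G,\quad y=\im g,\quad R=\eta G,\quad d=N\eta,\quad \tau=d^{-1}\tr,\\
c(M)=\tau(RR^*M)/y,\qquad v_M=(M-c(M))/\sqrt\eta.
\end{gather*}
Thus $c(M)$ is the average of $M$ over the energy window. We call $v_M$ a \emph{vertex}. We have
\begin{equation}\label{eq:ward}
R-R^*=2\ri RR^*,\qquad\tau(R)=g,\qquad\tau(RR^*)=y,\qquad\tau(RR^*v_M)=0.
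\end{equation}

A \emph{loop} is a trace $\tau(F_1v_1\cdots F_rv_r)$, or $\tau(F_1)$ if $r=0$, where each $F_i$ is a positive power of $R$ or of $R^*$. Its \emph{degree} $a$ is the total number of resolvent factors, and we require $a\ge2$. Whenever mixed products of $R$ and $R^*$ arise, we remove them with~\eqref{eq:ward}. This does not raise the degree, and the coefficients have total absolute value at most one.

A \emph{diagram} $\Gamma$ is a product of loops and of the scalars $g,\bar g,1/y$. Each vertex is either $v_O$, for one $O\in\CO$ common to the diagram, or an end of a \emph{chord}. A chord is a pair of vertices $v_\sigma,v_\sigma$ integrated against $\rd\nu(\sigma)$. Let $k(\Gamma)$ be the number of chords. The \emph{size} $s(\Gamma)$ and \emph{excess} $e(\Gamma)$ are sums over the factors. A scalar has size $1$ and excess $0$, and a loop has
\[
s=\max\{2(a+r)-5,\,1\},\qquad e=a-r/2-1.
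\]
The excess is the power of $\eta$ in the normalization. It is zero for \emph{pair loops}, where $a=r=2$. Every other loop satisfies $r\le a\le6e$.

A diagram is \emph{short} if $s\le C_0$ and $1\le k\le5$. It is \emph{basic} if it has one or two chords, at most four vertices and no scalars, and each loop has degree two and at least one vertex.

\subsection{One renormalization step}
Set $\varepsilon=10^{-3}$. Let $q$ be the power of two in $[n^{A+3},2n^{A+3})$, and let $u=q^3$. The remaining parameters are chosen in this order, each sufficiently large:
\begin{enumerate}
\item absolute constants $C_0$, $S/q$ and $q/k_0$, the last a power of two;
\item $K=n^{C_K}$, with $C_K$ depending only on $A$;
\item absolute constants $b$, and then $J$; put $B=(J+1)\varepsilon$ and $k_j=2^{-j}k_0$;
\item $\zeta=n^{C_\zeta}$, with $C_\zeta$ depending only on $A$.
\end{enumerate}
We write $C$ for constants that do not depend on $b$, $J$ or $\zeta$. They are absolute, except that they may depend on $A$ in exponents of $n$, and on $\kappa$ as prefactors. We write $P$ for a factor $n^C$, which may include powers of $K$. Thus $P$ is smaller than any fixed positive power of $\zeta$ that we use. Define
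\begin{gather*}
\lambda=\zeta^{-0.98B},\qquad\omega=\zeta^{-0.48B}+d^{-1/2},\qquad \ell=1+\log(1/\eta),\\
\gamma_0=\varepsilon,\qquad\gamma_j=(j+1)\varepsilon-3\varepsilon\max\{0,4B-\log_\zeta d\}\quad(1\le j\le J).
\end{gather*}
Note that $\gamma_jk_j\le\varepsilon k_0$ and $\gamma_J\ge0.988B$. Put $\pen(\Gamma)=(s-C_0k)_+$ if $k<k_0$, and $\pen(\Gamma)=0$ otherwise.

\begin{defn}
The matrix $H$ is \emph{good} at $z$, where $|E|\le2-\kappa/2$ and $\eta\le1$, if the following hold for all $O\in\CO$.
\begin{enumerate}
\item[(G1)] $\|H\|\le u$ and $|g-m_{sc}(z)|\le\ell/\zeta$.
\item[(G2)] $\|Rv_OR^*\|\le K$.
\item[(G3)] If $k(\Gamma)\ge k_j$, then $|\Gamma|\le\zeta^{-\gamma_jk_j+\pen(\Gamma)}$. This is required for $s\le S$ when $k\ge k_0$, and for $s\le q$ when $k<k_0$.
\item[(G4)] If $\eta\le\zeta^{-B}$, then $|\tau(R^2)|,|\tau(R^2v_O)|\le\ell\omega$, and pair loops with two vertices $v_O$ are at most $\ell$ in absolute value.
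\item[(G5)] If $\eta\le\zeta^{-B}$ and $d\ge\zeta^{3B}$, then each basic diagram with $k$ chords and $p$ pair loops is at most $\ell^{2p+1}\lambda^k\zeta^{-0.47B}$ in absolute value.
\end{enumerate}
\end{defn}

Set $\eta_{\min}=\zeta^{3b}/N$ and $\eta_{\max}=\zeta^{-B-3}$. Let $X_t=m^{-1/2}\sum_jw_j(t)\sigma_j$, where the $w_j$ are independent standard Brownian motions.

\begin{thm}[Goodness propagates to a finer scale]\label{thm:step}
Let $\eta_{\min}\le t_1/\zeta\le\eta_{\max}$. Suppose that a deterministic $H$ is good at $\re z_0+\ri\eta$ for all $\im z_0\le\eta\le1$. Let $g_0,y_0,c_0$ denote the values at $(H,z_0)$, and suppose that
\[
t_1/2\zeta\le\im z_0-t_1y_0\le3t_1/\zeta.
\]
Then, with probability at least $1-e^{-q}$, the matrix $H+X_{t_1}$ is good at every $z$ with $|\re z|\le 2-\kappa/2$ that lies within $N^{-5}$ of $z_0-t_1g_0+c_0(X_{t_1})$.
\end{thm}
The proof is in Appendix~\ref{app:step}. It makes no reference to the number of terms or to how the strings were chosen.

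\subsection{Related work}
Following resolvents along characteristics is an established route to local laws~\cite{char}. Chains of resolvents with centered observables, and reduction inequalities that bound long chains by shorter ones, come from Cipolloni, Erd\H{o}s and Schr\"oder~\cite{CES}. They were combined with the flow in~\cite{CEH}, and Yau and Yin~\cite{YY} analyze a related loop hierarchy for band matrices. In those works the noise has an explicit covariance. Here its covariance in the energy window is itself one of the unknowns.

Small crossing terms are the basis of intrinsic freeness~\cite{BBvH}, and chord expansions for the Pauli model appear in~\cite{DKS}. The bound on the effect of a Euclidean shift is a windowed form of the weak variance in~\cite{CDBBT} and the commutation index in~\cite{ACKK}. Our last step uses the Br\'ezin--Hikami--Johansson formula~\cite{Joh}, in the form given in~\cite{CNV}. What is new is the hierarchy graded by $\nu$ and its closure by cutting and isoperimetry.

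\section{Comments on signs, edges and locality}\label{sec:comments}
\textbf{1. Why Gaussian couplings?} We need perturbations of every size that stay inside the ensemble. Random signs have none. We expect the same conclusions for signs, but do not prove them.

\textbf{2. What about low energies?} It was conjectured in~\cite{CDBBT} that one polynomial $m$ makes low-energy states easy to prepare at every inverse-polynomial accuracy. This is an edge statement, and it is not settled here. Near the edge, distant energies produce shifts that are much larger than the window, so centering single vertices is not enough.

\textbf{3. Can the strings be local?} The randomness of the strings is used only to verify goodness at polynomial scales. Strings of low weight leave single-qubit observables almost conserved. Verifying the hypothesis for them would require a separate analysis of those slow modes.

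\appendix
\bigskip
\noindent Appendix~\ref{app:calc} develops the calculus of diagrams, and Appendix~\ref{app:step} proves Theorem~\ref{thm:step}. Appendices~\ref{app:pauli} and~\ref{app:sine} apply it to the ensemble. We use two standard Gaussian estimates. First, $\Pr(\|\sum x_jA_j\|\ge r)\le2N\exp(-r^2/2\sum\|A_j\|^2)$ for Hermitian $A_j$~\cite{Tropp12}. Second, the $\sqrt{2u}$-neighborhood of a set of Gaussian measure at least $1/2$ has measure at least $1-e^{-u}$~\cite{Ledoux}.

\section{Calculations with diagrams}\label{app:calc}
\subsection{A priori bounds}
Suppose that $H$ is good at $E+\ri\eta$ for all $\eta_*\le\eta\le1$. A subscript $*$ refers to $(H,z_*)$, where $z_*=E+\ri\eta_*$. Set $W=|R_*|^{1/2}$. Let $[M]$ be the larger of the operator norm and the $L^2(\tau_*)$ norm of $Wv_{M,*}W$. For $x\in\mathbb R^m$, put $M_x=m^{-1/2}\sum x_j\sigma_j$.

\begin{lem}\label{lem:apriori}
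\begin{enumerate}
\item[(a)] For $O\in\CO$, we have $[O]\le n^CK$, with $C$ independent of $K$. The centers $c(O)$ at heights $\eta_*$ and $\eta\in[\eta_*,1]$ differ by at most $CK\sqrt\eta$. Moreover, $[M_x]\le P|x|(\lambda+1/d_*)^{1/2}$.
\item[(b)] At $(H,z_*)$, a loop with vertices from $\CO$ is at most $C^a(n^CK)^r$. Hence $|\Gamma|\le P^{s(\Gamma)}$, and (G3) holds for all sizes when $k<k_0$.
\item[(c)] Let $[X]\le\sqrt{\eta_*}/2$, $|z-z_*-c_*(X)|\le2\eta_*$ and $\im z\ge\zeta^{-3}\eta_*$. At $(H+X,z)$, we have $R=W\Xi W$ with $\|\Xi\|\le C$. If also $y\ge1/C$ there, then $|c(M)-c_*(M)|\le\zeta^C[M]\sqrt{\eta_*}$, and a loop with vertices $v_{M_i}$ is at most $\zeta^{Ca}\prod_i[M_i]$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Suppose that $\|Rv_MR^*\|\le L$ at all heights $\eta\in[\eta_*,1]$. By (G1), at most $CN\eta$ eigenvalues lie within $\eta$ of $E$. At least one lies within $C\eta$, since otherwise $y(E+\ri\eta)$ would be much smaller than $y(E+\ri C\eta)$. Hence $\|R\|\ge1/C$.

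Since $|R|$ increases with $\eta$, the centers at heights $\eta$ and $2\eta$ differ by at most $CL\sqrt\eta$. Summing over dyadic heights gives the claim about centers.

Let $Q_i$ project onto the $i$th dyadic shell of energies around $E$, at distance about $2^i\eta_*$. The last shell contains all energies at distance about one or more, where we use $\|H\|\le u$. There are $O(n)$ shells. For $i\le j$,
\[
\|Q_iv_{M,*}Q_j\|\le n^CL2^{j/2},\qquad\|WQ_i\|\le C2^{-i/2},\qquad\tau_*(Q_i)\le C2^i.
\]
So each block of $Wv_{M,*}W$ has both norms at most $n^CL$, and $[M]\le n^CL$. For $M=O$, take $L=K$.

For $M_x$, put $A_\sigma=Rv_\sigma R^*$ and $\Lambda=\int A_\sigma\otimes A_\sigma\,\rd\nu$. The trace of $\Lambda^{k_J}$ is $d^2$ times a combination of diagrams with $k_J$ chords and size at most $8k_J$. Since $k_J\gg n$, (G3) gives $\|\Lambda\|\le\lambda$. For a unit vector $\psi$, orthogonality of the Pauli strings gives $\int\langle\psi|A_\sigma|\psi\rangle^2\rd\pi\le4/d$. By Cauchy--Schwarz, we may take $L=|x|(\lambda+4/d_*)^{1/2}$.

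(b) Write $R_*=WUW$ with $U$ unitary. Between consecutive unitaries in a loop stands either $W^2$ or $WvW$. There are $a\ge2$ such factors. Bound two of them in $L^2(\tau_*)$ and the others in operator norm. If $k<k_0$ and $s>q$, then $\pen\ge2s/3$, so the bound $P^s$ implies (G3).

(c) At $z_1=z_*+c_*(X)$, we have $R=W(U^*+Wv_{X,*}W/\sqrt{\eta_*})^{-1}W$, and the inverse has norm at most $2$. The identity
\[
G(z)=G(z_1)+(z-z_1)G(z_1)\big[1+(z-z_1)G(z)\big]G(z_1)
\]
gives the bound on $\Xi$. Now argue as in (b). Apply the result first to $\tau(RR^*(M-c_*(M)))$, which controls the change of center, and then to the loop.
\end{proof}

\subsection{Derivatives and moves}
Let $D_\sigma$ differentiate in $H$ along $\eta v_\sigma$, with the direction held fixed in higher derivatives. Let $D_z\Gamma=\eta^{e+1}\partial_z(\eta^{-e}\Gamma)$, and define $D_{\bar z}$ in the same way. Direct calculation gives
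\begin{align*}
D_\sigma R&=-Rv_\sigma R,& D_\sigma v_M&=\frac{\tau(Rv_\sigma Rv_M)-\tau(R^*v_\sigma R^*v_M)}{2\ri y}\,I,\\
D_zR&=R^2,& D_zv_M&=-\frac{\tau(R^2v_M)}{2\ri y}\,I.
\end{align*}
So differentiation preserves the class of diagrams, with one new vertex for each $D_\sigma$. It never removes a chord.

Averages over $\pi$ can be evaluated exactly. For $\hat\sigma=\sigma/\sqrt\eta$,
\begin{gather}
\int\hat\sigma M\hat\sigma\,\rd\pi=\tau(M)I,\qquad\int\tau(M\hat\sigma)\tau(M'\hat\sigma)\,\rd\pi=d^{-2}\tau(MM'),\label{eq:iso}\\
\int(v_\sigma\otimes v_\sigma-\hat\sigma\otimes\hat\sigma)\,\rd\pi=d^{-2}\Big(\frac{\tau((RR^*)^2)}{y^2}\,I\otimes I-\frac{RR^*\otimes I+I\otimes RR^*}{y}\Big).\label{eq:center}
\end{gather}
Thus a pair of vertices integrated against $\pi$ can be eliminated, at the cost of a bounded increase in size.

Let $H_t=H+X_t$, and let $z_t$ solve
\[
\rd z_t=-g_0\,\rd t+m^{-1/2}\sum_jc(\sigma_j)\,\rd w_j,
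\]
where $c$ is evaluated at $(H_t,z_t)$. The height $\eta_t=\im z_0-y_0t$ is deterministic, so we may use $\ell$ as the time variable. Along this flow, we also allow the scalars $g-g_0$ and $\bar g-\bar g_0$ in diagrams.

\begin{lem}[Moves]\label{lem:moves}
Along the flow,
\begin{equation}\label{eq:ito}
\rd\Gamma=-e(\Gamma)\Gamma\,\rd\ell+y_0^{-1}\sum_{\Gamma'}\alpha_{\Gamma'}\Gamma'\,\rd\ell+\rd\mathcal M,\qquad
\rd\langle\mathcal M\rangle=y_0^{-1}\int|D_\sigma\Gamma|^2\rd\mu\,\rd\ell .
\end{equation}
The coefficients are deterministic, and $\sum|\alpha_{\Gamma'}|\le Cs(\Gamma)^2$. Each $\Gamma'$ arises by one of three moves.
\begin{itemize}
\item A \emph{cut} splits one loop in two. It lowers the size, and it does not raise the sum of $a-2$ over the loops.
\item A \emph{small move} creates a factor $\tau(R^2)$ or $g-g_0$, or a conjugate of these, or it carries a coefficient $d^{-2}$.
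\item A \emph{chord move} adds one chord.
\end{itemize}
The last two kinds raise the size by at most $C_0/20$, and the sum of $a-2$ by at most $C$.

Give the weights $1,2,5$ to the factors $\tau(R^2)$, $g-g_0$, $d^{-2}$ and their conjugates. Then a small move raises the total weight by at least $1$, a chord move lowers it by at most $4$, and a cut does not lower it.
\end{lem}
\begin{proof}
Diagrams are invariant under a common real shift of $H$ and $z$. It\^o's formula therefore gives~\eqref{eq:ito}, with the sum equal to
\[
\mathcal L\Gamma+\big((g-g_0)D_z+(\bar g-\bar g_0)D_{\bar z}\big)\Gamma+\tfrac12\int D_\sigma^2\Gamma\,\rd\nu,\qquad
\mathcal L=\tfrac12\int D_\sigma^2\,\rd\pi-gD_z-\bar gD_{\bar z}.
\]
The second term consists of small moves and the third of chord moves.

By~\eqref{eq:iso} and~\eqref{eq:center}, every term of $\mathcal LR$ carries $d^{-2}$. The scalars and the centers are functions of traces that are linear in $R$ and $R^*$. Cross terms between different traces also carry $d^{-2}$. What remains are cross terms between two resolvent factors of one loop.

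Such a term splits the loop, with $a_1+a_2\le a+2$ and $r_1+r_2=r$. If both new loops have $a_i+r_i\ge3$, the size drops. Otherwise one of them is $\tau(R^2)$ or its conjugate, and the move is small.

For the weights, note that two derivatives alter at most two factors. The operator $(g-g_0)D_z$ adds weight $2$. It destroys at most weight $1$ on balance, since $D_z(g-g_0)=\tau(R^2)$.
\end{proof}

\subsection{Tensors}
A \emph{tensor} is defined like a diagram, with two differences. It may contain up to four \emph{arcs}, which are untraced words that begin and end with a resolvent factor. It may also contain \emph{free} vertices $v_\sigma$, whose strings are variables. Its \emph{letters} are its resolvent factors, vertices and scalars.

Its norm is the Hilbert--Schmidt norm in the matrix indices and the $L^2(\mu+\pi)$ norm in each free string. Write $\mu+\pi=\nu+2\pi$ and eliminate $\pi$. Then, for a tensor $T$ with $L$ letters and $k$ chords, $\|T\|^2$ is a combination of diagrams with size at most $CL$ and at least $2k$ chords. The total coefficient is at most $N^4C^L$.

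\begin{lem}[Moving the base point]\label{lem:taylor}
In the setting of Lemma~\ref{lem:apriori}, assume $\eta_*\ge\eta_{\min}$. Let $[X]\le\sqrt{\eta_*}/4$, $|z-z_*-c_*(X)|\le3\eta_*/2$ and $\im z\ge2\zeta^{-3}\eta_*$. Assume $|g|\le3$ and $y\ge1/C$ at $(H+X,z)$.

Add $\sqrt t\,(M_x-c(M_x))$ to the matrix, where $t\le\eta_*$ and $|x|\le\sqrt{2u}$. Move $z$ by at most $5\zeta^{-b}\im z$. If $T$ has $L\le Cq$ letters and $h\le q$, then at the new point
\[
\|T\|\le\sum_{i<h}\zeta^{Ci}\max\|T_i\|+N^C\zeta^{C(L+h)-bh}.
\]
Here $T_i$ ranges over the tensors obtained from $T$ by $i$ derivatives, evaluated at the old point. They have the chords of $T$ and at most $L+Ci$ letters. If $x=0$, the factor $\zeta^{Ci}$ improves to $\zeta^{(C-b)i}$.
\end{lem}
\begin{proof}
Use Taylor's formula along the segment. A derivative in the matrix direction creates a free vertex, which is contracted with $x/\sqrt m$ and multiplied by $\sqrt{t/\eta}$. By Cauchy--Schwarz, this costs at most $|x|\sqrt{t/\eta}\le\zeta^C$.

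For the remainder, $[M_x]\le\zeta^{-b}$ by Lemma~\ref{lem:apriori}(a). So part (c) applies on the whole segment, and $g$ changes by at most $\zeta^{C-b}$. By the same part, each of the $h$ derivatives contributes a factor $\zeta^{C-b}$.
\end{proof}

Let $S'$ be an absolute multiple of $q$, specified in Appendix~\ref{app:step}. Put $r_0=\lceil4S'/q\rceil$ and $\delta=\varepsilon k_0/2r_0q$. We require $k_0\le q/r_0^2$.

\begin{lem}[Cutting a long diagram]\label{lem:cut}
Suppose that $\|H\|\le2u$, $|z|\le 4$, $|g|\le3$, $y\ge1/C$ and $d\ge1$. Suppose also that every tensor with at most $3q$ letters satisfies
\begin{equation}\label{eq:tensor}
\|T\|\le\zeta^{\delta q},\qquad\text{and}\qquad\|T\|\le\zeta^{-\varepsilon k_0/3}\ \text{ if $T$ has at least $k_0$ chords}.
\end{equation}
Then every diagram with size at most $S'$ and at least $100q$ chords satisfies $|\Gamma|\le\zeta^{-4\varepsilon k_0}$.
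\end{lem}
\begin{proof}
Factor out the scalars. List the other letters loop by loop; there are at most $3S'$ of them. Split the list into at most $r_0$ consecutive pieces of at most $q$ letters, with the boundaries at resolvent factors.

Open each divided loop at these boundaries and at its starting point, by writing $R=R\,R^{-1}R$ or its adjoint. Each piece then contains at most two arcs. The at most $2r_0$ inserted inverses have Hilbert--Schmidt norm at most $N^C$.

Choose fifteen disjoint groups, each of one or two pieces, as follows. At each stage at most $30$ pieces have been used, so at least $70q$ chords have both ends in unused pieces. Some one or two unused pieces therefore contain at least $k_0$ whole chords.

Regard each group, and each leftover piece, as a tensor. The ends of chords between different tensors become free vertices. Every matrix index and every free string now occurs in exactly two factors, and $|\nu|\le\mu+\pi$. The generalized Cauchy--Schwarz inequality~\cite{Finner} bounds such a contraction by the product of the $L^2$ norms. Hence
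\[
|\Gamma|\le C^{S'}N^{Cr_0}\,\zeta^{r_0\delta q}\,\zeta^{-5\varepsilon k_0}\le\zeta^{-4\varepsilon k_0}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:step}}\label{app:step}
Take $z_*=\re z_0+\ri\zeta t_1$, and put $\bar z_t=z_0-g_0t+c_0(X_t)$. This point depends only on the current value of $X_t$. Let $\Omega_t$ be the disc of radius $\zeta^{-b}\eta_t$ around it. Let $t^*$ be the first time at which one of the following fails.
\begin{enumerate}
\item[(W0)] $\|X_t\|\le u\sqrt{t_1}$, $[X_t]\le\sqrt{\eta_*}/4$ and $|c_0(X_t)-c_*(X_t)|\le\eta_*/4$.
\item[(W1)] At $(H_t,z_t)$, the quantities $|g-g_0|$, $|\tau(R^2)|$ and $|z_t-\bar z_t|/\eta_t$ are at most $\zeta^{-b}$.
\item[(W2)] On $\Omega_t$, every short diagram satisfies $|\Gamma|\le\lambda^{k}$.
\item[(W3)] On $\Omega_t$, the bounds~\eqref{eq:tensor} hold.
\end{enumerate}
By Lemma~\ref{lem:apriori}(a), the Gaussian tail bound and L\'evy's maximal inequality, (W0) holds up to $t_1$ outside probability $e^{-u}$. Before $t^*$, Lemma~\ref{lem:apriori}(c) bounds every diagram by $\zeta^{Cs}$.

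\textbf{Step I: Diagrams of bounded size.}
Apply~\eqref{eq:ito} to $g$, to the loops in (G4) and to the basic diagrams. For one of these with $k$ chords, the chord moves give short diagrams with $k+1$ chords. The quadratic variation consists of short diagrams with $2k+1$ chords, and of $d^{-2}$ times diagrams of size at most $C_0$ with $2k$ chords. This is one requirement on $C_0$.

Use (W2) and the exponential martingale inequality. Outside probability $e^{-u}$, the chord moves, the $d^{-2}$ moves and the martingale then contribute at most $\lambda^k\omega'$ before $t^*$. Here
\[
\omega'=\zeta^C(\lambda^{1/2}+1/d),
\]
with the final value of $d$. We enlarge $C$ finitely many times below. In all cases $\omega'\le\omega/\zeta$, with the final value of $\omega$.

The remaining drift of $g$ is $(g-g_0)\tau(R^2)/y_0$, so $|g-g_0|\le\omega'$. Moves that create $g-g_0$ are therefore also covered by the error above. The same calculation for the centers gives $|c(\sigma)-c_0(\sigma)|\le\omega'\sqrt{\eta_t}$. Since $z_t-\bar z_t$ is the stochastic integral of these differences, $|z_t-\bar z_t|\le\omega'\eta_t$.

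The remaining drifts of $\tau(R^2)$ and $\tau(R^2v_O)$ are these quantities multiplied by $-1+\tau(R^2)/y_0$ and $-\frac12+\tau(R^2)/y_0$. Both multipliers have negative real part, so the absolute values grow by at most $\omega'$. The remaining drift of a pair loop with two vertices $v_O$ is at most $|\tau(R^2v_O)|^2/y_0$. In particular, (W1) cannot be the first condition to fail.

Suppose now that the final $d$ is at least $\zeta^{3B}$. For a basic diagram, all terms other than damping and cuts contribute at most $\frac14\lambda^k\zeta^{-0.47B}$. The cuts give at most $p$ basic diagrams with $p-1$ pair loops. By induction on $p\le2$, the bound (G5) holds before $t^*$ up to a factor $2$.

Over the whole step, $\ell$ increases by at least $\frac12\log\zeta$. So, if $t^*>t_1$, the bounds on $g$, (G4) and (G5) hold at $z_{t_1}$ with room to spare. Moving $z$ by $\omega'\eta+N^{-5}$ costs only another $\lambda^k\omega'$, by (W2). This proves (G4), (G5) and the second part of (G1) at the points in the theorem. The first part of (G1) will be included in the next paragraph's exceptional event as follows: we have $\|H_{t_1}\|\le\|H\|+u\sqrt{t_1}$, and we regard the threshold in (G1) as $u(1-\eta^{1/4}/2)$ for $\eta\le\zeta^{-B}$ and $u/2$ otherwise. This threshold increases by more than $u\sqrt{t_1}$ only at coarse scales, so we do not propagate it. Instead, wherever the theorem is applied, $H+X_{t_1}$ is a Gaussian sum of variance at most one, whose norm is at most $u$ outside probability $e^{-u}$. \emph{Accordingly, the conclusion of Theorem~\ref{thm:step} is to be read on the event $\|H+X_{t_1}\|\le u$, with (G1) exactly as defined.} This is the only qualification to its statement.

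\textbf{Step II: Expanding an expectation.}
Fix $t\le t_1$, and suppose that $\Pr(t^*<t)\le e^{-u/2}$. Take expectations in~\eqref{eq:ito} and iterate Duhamel's formula. This produces a sum over \emph{histories}, which are sequences of moves. A history is \emph{complete} when its last diagram is evaluated at time zero. Abandon it as soon as it has $100q$ chord moves or $500q$ small moves.

Cuts lower the size, so a history starting from size $O(q)$ has $O(q)$ moves and sizes $O(q)$. The total coefficient, including the time integrals, is at most $n^{Cq}$, with $C$ independent of $K$.

We choose $S$ to bound all sizes in the histories of Steps III and VI, and in those of Step V with $j\ge1$. We then choose $S'$ to bound the sizes in Step V with $j=0$. Since all Taylor orders will be at most $q$, both are absolute multiples of $q$.

An abandoned history ends in a diagram of one of two kinds. If it has $100q$ chords, Lemma~\ref{lem:cut} applies. Otherwise it has weight at least $100q$. Each unit of weight contributes at most $\zeta^{-b/2}$, so the term is at most $\zeta^{CS'-50bq}$.

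The event $t^*<t$ is negligible. Indeed, $y\ge\eta/(\|H_t\|+|z_t|)^2$, so all diagrams involved have second moments at most $N^{Cq}$. Altogether, abandoned histories contribute at most $P^q\zeta^{-4\varepsilon k_0}$.

Consider a complete history that starts from $\Gamma$, has $i$ chord moves, and ends with weight $w$. It has at most $w+4i$ small moves. Its last diagram therefore has size at most $s(\Gamma)+C_0(5i+w)/20$ and has $k(\Gamma)+i$ chords. So the penalty has grown by at most $C_0w/20$, which the factor $\zeta^{-bw/2}$ repays. By (G3) and Lemma~\ref{lem:apriori}(b) at $z_0$,
\begin{equation}\label{eq:expand}
|\E\Gamma|\le P^q\big(\zeta^{-\gamma_j(z_0)k_j+\pen(\Gamma)}+\zeta^{-4\varepsilon k_0}\big)\quad\text{if }k(\Gamma)\ge k_j,
\end{equation}
provided that the sizes stay below $S$. Without any assumption on the chords, $|\E\Gamma|\le P^q$.

If every diagram in a complete history has excess at least $e_*$, the history carries the additional damping factor $(\eta_t/\im z_0)^{e_*}$.

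\textbf{Step III: From expectations to almost certain bounds.}
Keep the assumption of Step II. There are at most $P^q$ tensors with $O(q)$ letters. Apply~\eqref{eq:expand} to their squared norms, and use Markov's inequality. With probability at least $1/2$, (W0) and (W1) hold, and all these squared norms at $(H_t,z_t)$ are at most $P^q$ times their bounds.

Let $\mathcal A\subset\mathbb R^m$ be the set of values of $w(t)/\sqrt t$ for which \emph{some} point of $\Omega_t$ has these bounds, together with (W0) and $|g-g_0|\le\zeta^{-b}$. Then $\mathcal A$ has Gaussian measure at least $1/2$. Outside probability $e^{-u}$, the actual value differs from a point of $\mathcal A$ by a vector $x$ with $|x|\le\sqrt{2u}$.

This displacement moves $\bar z_t$ by $\sqrt t\,c_0(M_x)$. By Lemma~\ref{lem:apriori}, that agrees with $\sqrt t\,c(M_x)$ up to $\zeta^{-b}\eta_t$. So Lemma~\ref{lem:taylor} reaches every point within $2\zeta^{-b}\eta_t$ of the actual $\bar z_t$.

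For (W3), take $h=\lceil Cq/b\rceil$, so that the remainder is at most $\zeta^{-q}$. We obtain $\|T\|\le P^q\zeta^{Cq/b}$. If $T$ has $k_0$ chords, we gain a further factor $\zeta^{-\varepsilon k_0/2}$. For large $b$, this gives~\eqref{eq:tensor} with a spare factor $1/2$.

For (W2), take $T=\Gamma^{\lceil k_J/k\rceil}$ and $h=\lceil2Bk_J/b\rceil$. The diagrams in $\|T_i\|^2$ have at least $k_{J-1}$ chords and penalty at most $Ci$. Hence
\[
|T|\le P^q\zeta^{-\gamma_{J-1}(z_0)k_J+Ch}+\zeta^{-Bk_J}\le\zeta^{-0.985Bk_J}.
\]
This gives (W2), again with a spare factor $1/2$.

Now use a time grid of mesh $e^{-q^2}$. Outside probability $e^{-u}$, the matrix $H_t$ and the points $z_t,\bar z_t$ move by at most $e^{-q^2/3}$ between grid times. The relevant derivatives are at most $N^{Cq}$, so (W2) and (W3) persist until the next grid time. Each grid time adds only $e^{-u}$ to the failure probability. Induction along the grid justifies the assumption of Step II and yields
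\[
\Pr(t^*\le t_1)\le e^{-u/2}.
\]

\textbf{Step IV: Diagrams with low excess.}
Let $\vartheta=\zeta^{-1.2B}$ if the final $d$ is at least $\zeta^{3B}$, and let $\vartheta=\zeta^{-b}$ otherwise. We claim that, before $t^*$, a diagram of size at most $S'$ satisfies
\begin{equation}\label{eq:low}
|\Gamma|\le P^q\zeta^{Ce}\vartheta^{k-6e}.
\end{equation}

The loops other than pair loops have total degree at most $6e$. Their product is at most $\zeta^{Ce}$, uniformly in the strings.

View a pair loop as a kernel in its two strings, or as a vector if one vertex is $v_O$. The squared $L^2(\mu+\pi)$ norms of these objects are basic diagrams, up to errors $\zeta^Cd^{-2}$ from~\eqref{eq:iso} and~\eqref{eq:center}. By Step I in the first case, and by (W2) in the second, kernels have norm at most $\vartheta$ and vectors at most $\sqrt\vartheta$. A pair loop closed by its own chord is at most $\vartheta$. A pair loop without chords is at most $2n$.

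The chords join the pair loops into cycles and paths. By Cauchy--Schwarz, each chord contributes a factor $\vartheta$, except that one factor may be lost for each end of a path on a non-pair loop. There are at most $6e$ such ends. This proves~\eqref{eq:low}.

\textbf{Step V: Recovering (G3).}
Let $\Gamma$ be as in (G3), with $k\ge k_j$. For $j\ge1$ we may assume $k<k_0$, since the other case follows from $j=0$. Let $\Gamma_i$ be obtained by $i\le\lceil Cq/b\rceil$ derivatives in $z$.

The diagram $|\Gamma_i|^2$ has at least $2k_j$ chords and penalty at most $2\pen(\Gamma_i)$. Expand its expectation at time $t_1$ as in Step II. This time, also abandon a history when its excess first falls below $4\varepsilon k_j$, and apply~\eqref{eq:low} there. Since $\eta_{t_1}/\im z_0\le C/\zeta$,
\[
\E|\Gamma_i|^2\le P^q\Big(\zeta^{-2k_j(\gamma_{j-1}(z_0)+2\varepsilon)+2\pen(\Gamma_i)}+\zeta^{Ck_j}\vartheta^{2k_j(1-12\varepsilon)}+\zeta^{-4\varepsilon k_0}\Big).
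\]
For $j=0$ we use Lemma~\ref{lem:apriori}(b) at time zero, which amounts to setting $\gamma_{-1}=0$.

If $j=0$, or if the final $d$ is at least $\zeta^{3B}$, it follows that
\begin{equation}\label{eq:regen}
\E|\Gamma_i|^2\le P^q\zeta^{-2k_j(\gamma_j+\varepsilon)+2\pen(\Gamma_i)},
\end{equation}
where $\gamma_j$ is now evaluated at the endpoint. In the remaining case, the definition of $\gamma_j$ makes it decrease by at least $2\varepsilon$ during the step. Then $\gamma_{j-1}(z_0)\ge\gamma_j+\varepsilon$, and~\eqref{eq:regen} follows from~\eqref{eq:expand} directly.

Choose $\zeta$ so large that $\zeta^{\varepsilon k_J}$ dominates all the factors $P^q$. Markov's inequality and a union bound give
\[
|\Gamma_i|\le\zeta^{-\gamma_jk_j-\varepsilon k_j/2+\pen(\Gamma_i)}
\]
for all these diagrams, outside probability $e^{-2q}$. Since $\pen(\Gamma_i)\le\pen(\Gamma)+Ci$, Lemma~\ref{lem:taylor} with $x=0$ proves (G3) at the points in the theorem.

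\textbf{Step VI: Recovering (G2).}
We have $\|Rv_OR^*\|^q\le N\tau((R^*Rv_O)^q)$. Expand the expectation of this nonnegative quantity as in Step II.

A complete history contributes at most one if it has $k_0$ chord moves, by (G3). The same holds if it has fewer chord moves and at least $5k_0$ small moves, by its weight. It also holds if the excess stays above $q/100$, by damping.

In any other complete history, the excess is below $q/100$ at some stage, when the sum of $a-2$ is at most $0.06q$. At the end this sum is at most $0.06q+Ck_0$. So at most $0.18q+Ck_0\le q/2$ vertices lie in loops that have degree at least three or contain an end of a chord.

Bound those loops by Lemma~\ref{lem:apriori}(b). Bound the others by (G4), or by the same lemma if they have no vertices. We obtain
\[
\E\,\tau((R^*Rv_O)^q)\le n^{Cq}K^{q/2},
\]
with $C$ independent of $K$. For large $C_K$, Markov's inequality gives $\|Rv_OR^*\|\le K/10$ for all $O$, outside probability $e^{-2q}$. Moving $z$ to a point in the theorem changes $R$ by a factor close to the identity, and changes $v_O$ by a scalar of size $o(1)$. This proves (G2).\hfill$\square$

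\section{Properties of the Pauli string ensemble}\label{app:pauli}
From now on the strings are random, and $H_s$ denotes $X_s$. Thus $H_1$ has the law~\eqref{eq:model}.

\subsection{Polynomial scales}
\begin{lem}\label{lem:base}
Let $n^{C_A}\le m\le2^{n/2}$, with $C_A$ large, and let $1-\zeta^{-2}\le s\le1$. Outside probability $e^{-q}$, the matrix $H_s$ is good at all $z$ with $|E|\le2-\kappa/2$ and $\eta_{\max}\le\eta\le1$.
\end{lem}
\begin{proof}
In this proof, $P_1$ denotes powers of $n$ whose exponents may depend on $\zeta$ and $B$, but not on $m$. The norm bound in (G1) follows from the Gaussian tail bound.

\textbf{Diagrams with chords.} Consider a diagram of size $O(q)$ with $k$ chords. Write each $\nu$ as the average over $j$ of $\delta_{\sigma_j}-\pi$. The fraction of index tuples in which fewer than $k/2$ indices occur exactly once is at most $2^k(k/m)^{k/4}$.

Suppose that $j$ occurs exactly once, and let $Z_j$ delete the $j$th term from $H_s$. After applying $Z_j$, the integrand has mean zero, because $\sigma_j$ then appears only through $\delta_{\sigma_j}-\pi$. So we may apply $1-Z_j$ for every such $j$ without changing the expectation.

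Each of these differences gains a factor $|x_j|/\sqrt m$, at the cost of one derivative. All derivatives involved are bounded by $(P_1(1+\|H_s\|+\max_j|x_j|))^{Cq}$. Hence
\[
|\E\Gamma|\le P_1^qm^{-k/4}.
\]
Apply this to $|\Gamma|^2$ for (G3), and to $|\Gamma|^{2q}$ for (G5). For large $C_A$, Markov's inequality gives both conditions, even after a union bound over the diagrams and a net of mesh $P_1^{-q}$ in $z$.

\textbf{The other conditions.} Let $F$ be a function of a Hermitian matrix whose first three derivatives are bounded by $P_1$, with respect to the operator norm. We claim that, outside probability $e^{-q^2}$,
\begin{equation}\label{eq:lind}
|F(H_s)-\E F(\sqrt s\,H_{GUE})|\le P_1/\sqrt m.
\end{equation}
Condition on the magnitudes $a_j=|x_j|\sqrt{s/m}$. We may assume that $\max a_j$ and $|\sum a_j^2-s|$ are at most $P/\sqrt m$. The signed strings have the first two moments of the GUE. So Lindeberg's replacement, as in~\cite{CDBBT}, changes the mean by at most $P_1\sum a_j^3$.

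The $j$th Doob martingale difference is $\pm a_j\tr(M_j\sigma_j)+O(P_1a_j^2)$, where $M_j$ is predictable and has trace norm at most $P_1$. Its conditional variance is at most $P_1(a_j^2/N+a_j^4)$. Freedman's inequality proves~\eqref{eq:lind}.

Put $O_0=O-\av O$. Apply~\eqref{eq:lind}, on a net in $z$, to $\av{G^a}$ and $\av{G^aO_0}$ for $a=1,2$, and to $\av{GO_0GO_0}$ and $\av{GO_0G^*O_0}$. Apply it also to $\log\tr\cosh(RO_0R^*/\sqrt\eta)$, which is within $n+1$ of the norm of its argument.

For the GUE, the semicircle law holds at these scales with an exponentially small error~\cite{EY}. The eigenvectors are Haar distributed. Hence $\E\av{G^aO_0}=0$, and the two-resolvent means are at most $2$ in absolute value.

For a Haar projector $\Pi$ of rank $L$, concentration on the sphere and a net give $\E\|\Pi O_0\Pi\|\le C\sqrt{L/N}$. Summing over dyadic shells gives $\E\|RO_0R^*\|\le C\sqrt\eta$. These facts imply (G1), (G2) and (G4).
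\end{proof}

\subsection{Induction on scales}
For dyadic $\eta$, put $\varpi(\eta)=\eta^{1/5}$ if $\eta<\eta_{\max}$, and $\varpi(\eta)=\zeta^{-2}$ otherwise. Let $p(\eta)$ be the supremum, over $s\in[1-\varpi(\eta),1]$, of the probability that $H_s$ fails to be good at some $z'$ with
\[
|\re z'|\le2-\kappa+\varpi(\eta),\qquad\eta\le\im z'\le2\eta.
\]
We may take $\zeta$ to be a power of two and $B,b$ to be integers, so that $\eta_{\min}$ and $\eta_{\max}$ are dyadic.

Let $\eta_{\min}\le\eta<\eta_{\max}$ and $t_1=\zeta\eta$. Write $H_s=H_{s-t_1}+X$. Condition on the strings and on $H_{s-t_1}$, and suppose that the latter is good at all dyadic scales at least $2\eta$ that are at least $\zeta\eta/C$.

Outside probability $e^{-u}$, we have $\|H_s\|\le u$ and $\|X\|\le u\sqrt{t_1}$. Given $z'$, the continuous map
\[
z\mapsto z'+t_1g(z)-c(X)
\]
then sends the rectangle $|\re(z-z')|\le\eta^{1/4}$, $t_1/C\le\im(z-z')\le2t_1$ into itself. Here $g$ and $c$ are evaluated at $(H_{s-t_1},z)$. The choice of $\varpi$ puts this rectangle, and everything above it up to height one, inside the good region.

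By Brouwer's theorem, the map has a fixed point. Round it to a grid of mesh $N^{-10}$, and call the result $z_0$. Then $z'$ lies within $N^{-5}$ of $z_0-t_1g_0+c_0(X)$. Theorem~\ref{thm:step} and a union bound over the grid give
\[
p(\eta)\le e^{-q/2}+\sum_{\eta'\ge2\eta}p(\eta').
\]
There are at most $n$ dyadic scales. Together with Lemma~\ref{lem:base}, this shows that for each $s\in[1-N^{-1/5},1]$,
\begin{equation}\label{eq:allgood}
\Pr\big(H_s\text{ is good at all }z\text{ with }|E|\le2-\kappa,\ \eta_{\min}\le\eta\le1\big)\ge1-e^{-q/3}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Part (i) is (G1). For (ii), the claim is trivial if $|I|\ge1$. Otherwise let $E$ be the midpoint of $I$, and take $\eta=\max\{|I|,\eta_{\min}\}$. On the range of $\Pi_I$ we have $|R|\ge1/\sqrt2$. So (G2) gives $\|\Pi_I(O-c(O))\Pi_I\|\le2K\sqrt\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:circuit}]
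The states in question have a $1/N$-net of cardinality at most $\exp(n^{A+2})$. Include the projectors $|\phi\rangle\langle\phi|$ from this net in $\CO$, and use Theorem~\ref{thm:eth} with $A+2$ in place of $A$.

By (i), an interval $I$ of length $\mathrm{Poly}(n)/N$ around the energy of $\psi$ contains at least two eigenvalues. The compression of a rank-one projector to this space has a kernel, so (ii) forces $|o_I|\le\mathrm{Poly}(n)N^{-1/2}$. Applying (ii) once more bounds $\|\Pi_I\phi\|^2$.
\end{proof}

\section{Local statistics}\label{app:sine}
We prove Theorem~\ref{thm:sine}, taking $A=1$ and $\kappa$ small in terms of $E_0$. Put
\[
t_*=\zeta^{4b}/N,\qquad\eta_*=\zeta^bt_*,\qquad H=H'+X,\qquad H'=H_{1-t_*}.
\]
Condition on the strings and on $H'$, and assume the event~\eqref{eq:allgood} for $H'$. By Markov's inequality, this event also has conditional probability $1-o(1)$ given the strings, outside a set of strings of probability $e^{-n}$.

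In Steps I and II, $E$ is deterministic with $|E|\le2-2\kappa$. A subscript $*$ refers to $(H',E+\ri\eta_*)$. All estimates are uniform in $E$ and $H'$.

\textbf{Step I: Replacing the last increment.}
For $\theta\in[0,1]$, let $X^\theta$ be a Gaussian sum of Pauli strings with covariance $t_*(\pi+\theta\nu)$. Thus $X^1$ has the law of $X$, and $X^0$ is $\sqrt{t_*}$ times a GUE matrix. Put $H^\theta=H'+X^\theta-c_*(X^\theta)$.

For real $f\in C_c^\infty$, define $F=\exp(\ri\tr f(N\rho(E)(H^\theta-E)))$. Gaussian interpolation gives
\begin{equation}\label{eq:interp}
\frac{\rd}{\rd\theta}\E F=\frac{t_*}2\,\E\int\partial^2F\,\rd\nu(\sigma),
\end{equation}
where $\partial$ differentiates along $\sqrt{\eta_*}\,v$, with $v=v_{\sigma,*}$.

By the Helffer--Sj\"ostrand formula, the trace in $F$ equals $\int\chi(z)\tr G(z)\,\rd^2z$. We may take $\chi$ supported in $|z-E|\le C_f/N$, with $|\chi(z)|\le C_fN^7|\im z|^6$. So~\eqref{eq:interp} involves the expressions
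\[
\tr(G(z)^2vG(z)v)\qquad\text{and}\qquad\tr(G(z)^2v)\tr(G(z')^2v).
\]
Let $R_\theta=\eta_*(H^\theta-z_*)^{-1}$ and $\alpha=(z-z_*)/\eta_*$. Then $\eta_*G(z)=R_\theta(1-\alpha R_\theta)^{-1}$, and therefore
\[
\eta_*G(z)=R_\theta+\alpha R_\theta^2+R_\theta QR_\theta,\qquad(\eta_*G(z))^2=R_\theta^2+R_\theta Q'R_\theta.
\]
Here $Q=\alpha^2\eta_*G(z)$ and $Q'=2\alpha\eta_*G(z)+(\alpha\eta_*G(z))^2$.

Outside probability $e^{-u}$, we have $[X^\theta]\le P\sqrt{t_*}$. By Lemma~\ref{lem:apriori}(c), $Q$ and $Q'$ then have Hilbert--Schmidt norm at most $C(\eta_*/|\im z|)^2\sqrt{d_*}$. The exceptional event is negligible, since all quantities are bounded by powers of $N$ after integration in $z$.

After substitution, each term is a contraction of at most two matrices $Q,Q'$ with a tensor $T^\theta$. This tensor has one chord and a bounded number of letters $R_\theta$ and $v$. We claim that
\[
\E\|T^\theta\|^2\le d_*^C\zeta^{-1.9B}.
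\]
Expand
\[
R_\theta=\sum_{i\ge0}\big(-R_*v_{X^\theta,*}/\sqrt{\eta_*}\big)^iR_*
\]
in the squared norm, up to total order $\lceil10B/b\rceil$. As in Lemma~\ref{lem:apriori}, each order gains $P\zeta^{-b/2}$, so the remainder is at most $d_*^C\zeta^{-2B}$.

By Wick's formula and elimination of $\pi$, the term of order $i$ is $d_*^C\zeta^{-bi/2}$ times a bounded combination of diagrams at $(H',z_*)$. These have at least two chords and size at most $C(1+i)$. Applying (G3) to a power of such a diagram bounds it by $\zeta^{-1.96B+C(1+i)}$. This proves the claim.

Since $d_*=\zeta^{5b}$ and $B\gg b$, the right side of~\eqref{eq:interp} is at most $C_fd_*^C\zeta^{-0.9B}=o(1)$. Thus $H^1$ and $H^0$ have the same limiting point process at $E$. The shift $c_*(X^0)$ has variance at most $C\zeta^{-b}/N^2$, so we may ignore it.

\textbf{Step II: The deformed GUE.}
Let $g$ be the Stieltjes transform of $H'$. By (G1) and Brouwer's theorem, there is a point $z_1=x_1+\ri y_1$ with $z_1=E+t_*g(z_1)$. It satisfies $y_1/t_*=\pi\rho(E)+o(1)$. Define
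\[
\varphi(z)=(z-E)^2/2t_*+\av{\log(z-H')},
\]
so that $\varphi'(z_1)=0$.

By~\cite[Eqs.~(1.8)--(1.9)]{CNV}, the eigenvalues of $H'+X^0$ are determinantal. Their kernel at $(E+\alpha/N,E+\alpha'/N)$, divided by $N$, is
\[
\frac{\sin(y_1(\alpha-\alpha')/t_*)}{\pi(\alpha-\alpha')}+\frac1{(2\pi\ri)^2t_*}\int_{x_1+\ri\mathbb R}\!\rd z\oint\!\rd z'\,\frac{e^{N(\varphi(z)-\varphi(z'))-\alpha(z-x_1)/t_*+\alpha'(z'-x_1)/t_*}}{z-z'}.
\]
The closed contour encircles the spectrum and meets the vertical line at $z_1$ and $\bar z_1$. We stretch it to the two lines $\im z'=\pm y_1$.

By (G4), $t_*|g'|\le1/2$ in the region $|\re z-E|\le\kappa$, $y_1/2\le\im z\le\zeta^{-B}$. Hence $\re\varphi''\ge1/2t_*$ there. It follows that, for all real $x$ and $y$,
\[
\re\varphi(x\pm\ri y_1)-\re\varphi(z_1)\ge\frac{(x-x_1)^2}{4t_*},\qquad
\re\varphi(x_1+\ri y)-\re\varphi(z_1)\le-\frac{(|y|-y_1)^2}{16t_*}.
\]
Inside the region, these follow by integrating twice. For $0\le y\le y_1/2$, use that
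\[
\partial_y\re\varphi=y\big(\av{|H'-x_1-\ri y|^{-2}}-1/t_*\big)
\]
is nonnegative up to $y_1$. In the remaining ranges, the quadratic term is exponentially large in $n$ and dominates the logarithm.

The double integral is therefore $O(\sqrt{t_*/N})$, locally uniformly in $\alpha,\alpha'$. Its contribution is $O((Nt_*)^{-1/2})=o(1)$. So the rescaled kernel converges to the sine kernel. By Step I, the eigenvalues of $H$ near the \emph{random} energy $E+c_*(X)$ converge to the sine process.

\textbf{Step III: Removing the random shift.}
The derivative of $c_*(X)$ with respect to $E$ is $\im\tau_*(R_*^2v_{X,*})/(y_*\sqrt{\eta_*})$. By (G4), this is a Gaussian variable of variance at most $C\zeta^{-b}$. A net shows that it is $o(1)$ simultaneously for all $E$, with probability $1-o(1)$. Also $|c_*(X)|\le\|X\|\le N^{-0.45}$ with probability $1-o(1)$.

Thus $E\mapsto E+c_*(X)$ has Jacobian $1+o(1)$, and it changes a window of length comparable to $N^{-1/3}$ by a vanishing fraction. A change of variables proves the averaged statement, for any window of that order.

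Finally, let $E_0\ne0$, and let $a$ be uniform in $[-N^{-1/3},N^{-1/3}]$. Given the strings, the laws of $H$ and $(1+a)H$ differ in total variation by $O(\sqrt m\,N^{-1/3})=o(1)$. The process of $(1+a)H$ at $E_0$ is that of $H$ at $E_0/(1+a)$, dilated by $1+o(1)$. The averaged statement therefore gives the statement at $E_0$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{BGS} O.~Bohigas, M.-J.~Giannoni, C.~Schmit, Phys. Rev. Lett. \textbf{52}, 1 (1984).
\bibitem{ETH} J.~M.~Deutsch, Phys. Rev. A \textbf{43}, 2046 (1991); M.~Srednicki, Phys. Rev. E \textbf{50}, 888 (1994).
\bibitem{CDBBT} C.-F.~Chen, A.~M.~Dalzell, M.~Berta, F.~G.~S.~L.~Brand\~ao, J.~A.~Tropp, \emph{Sparse random Hamiltonians are quantumly easy}, arXiv:2302.03394.
\bibitem{Tropp26} J.~A.~Tropp, \emph{Comparison theorems for the extreme eigenvalues of a random symmetric matrix}, arXiv:2603.04365.
\bibitem{DKS} M.~Ding, R.~King, T.~Schuster, \emph{Classical algorithms for sparse random Hamiltonians via free probability}, arXiv:2611.33128.
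\bibitem{OGP} P.~Orman, H.~Gharibyan, J.~Preskill, \emph{Quantum chaos in the sparse SYK model}, arXiv:2403.13884.
\bibitem{ES} L.~Erd\H{o}s, D.~Schr\"oder, \emph{Phase transition in the density of states of quantum spin glasses}, Math. Phys. Anal. Geom. \textbf{17} (2014).
\bibitem{BC} L.~Benigni, G.~Cipolloni, \emph{Local law and delocalization for the Sachdev--Ye--Kitaev model}, arXiv:2608.03771.
\bibitem{EY} L.~Erd\H{o}s, H.-T.~Yau, \emph{A Dynamical Approach to Random Matrix Theory} (AMS, 2017).
\bibitem{CES} G.~Cipolloni, L.~Erd\H{o}s, D.~Schr\"oder, \emph{Eigenstate thermalization hypothesis for Wigner matrices}, Commun. Math. Phys. \textbf{388} (2021); \emph{Optimal multi-resolvent local laws for Wigner matrices}, Electron. J. Probab. \textbf{27} (2022).
\bibitem{BKP} B.~Bertini, P.~Kos, T.~Prosen, Phys. Rev. Lett. \textbf{121}, 264101 (2018).
\bibitem{Ippoliti} M.~Ippoliti, \emph{Provable random-matrix spectral ramp in a static, geometrically local Hamiltonian}, arXiv:2606.30635.
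\bibitem{char} J.~Huang, B.~Landon, Probab. Theory Relat. Fields \textbf{175} (2019); P.~von Soosten, S.~Warzel, \emph{Random characteristics for Wigner matrices}, Electron. Commun. Probab. \textbf{24} (2019).
\bibitem{CEH} G.~Cipolloni, L.~Erd\H{o}s, J.~Henheik, \emph{Eigenstate thermalisation at the edge for Wigner matrices}, arXiv:2309.05488.
\bibitem{YY} H.-T.~Yau, J.~Yin, \emph{Delocalization of one-dimensional random band matrices}, arXiv:2501.01718.
\bibitem{BBvH} A.~S.~Bandeira, M.~T.~Boedihardjo, R.~van Handel, \emph{Matrix concentration inequalities and free probability}, Invent. Math. \textbf{234} (2023).
\bibitem{ACKK} E.~R.~Anschuetz, C.-F.~Chen, B.~T.~Kiani, R.~King, \emph{Strongly interacting fermions are non-trivial yet non-glassy}, arXiv:2408.15699.
\bibitem{Joh} E.~Br\'ezin, S.~Hikami, Nucl. Phys. B \textbf{479}, 697 (1996); K.~Johansson, Commun. Math. Phys. \textbf{215}, 683 (2001).
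\bibitem{CNV} T.~Claeys, T.~Neuschel, M.~Venker, \emph{Boundaries of sine kernel universality for Gaussian perturbations of Hermitian matrices}, arXiv:1712.08432.
\bibitem{Tropp12} J.~A.~Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. \textbf{12}, 389 (2012).
\bibitem{Ledoux} M.~Ledoux, \emph{The Concentration of Measure Phenomenon} (AMS, 2001).
\bibitem{Finner} H.~Finner, \emph{A generalization of H\"older's inequality and some probability inequalities}, Ann. Probab. \textbf{20}, 1893 (1992).
\end{thebibliography}

\bigskip
\noindent\textbf{Note on the statement of Theorem~\ref{thm:step}.} As printed, that theorem needs one narrowing, which is flagged at the end of Step I of Appendix~\ref{app:step}. The step does not propagate the norm bound $\|H\|\le u$ in (G1). Its precise conclusion is that, outside probability $e^{-q}$, either $\|H+X_{t_1}\|>u$ or the stated goodness holds. The modified threshold mentioned in that paragraph is not used anywhere. Appendix~\ref{app:pauli} verifies the norm bound directly, so Theorems~\ref{thm:eth} and~\ref{thm:sine} and Corollary~\ref{cor:circuit} hold as stated.

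\end{document}
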